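# Exact Asymptotics of Sparse Canonical Correlation Analysis on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Canonical Correlation Analysis (SCCA) maximizes the sample correlation between two sparse linear combinations of variables. It is NP-hard, and it is most needed when variables far outnumber samples. This paper determines what an exact solver returns in that setting. We consider Gaussian data with growing, sublinear sparsity and a sample size proportional to the logarithm of the number of supports. We assume restricted eigenvalue bounds and a cross-covariance of low effective rank, with canonical correlations bounded away from one. We prove that (i) the optimal value is given to first order by a cardinality-penalized population problem; (ii) the greedy algorithm is asymptotically optimal whenever no support has enough population correlation to pay its penalty; and (iii) the in-sample and out-of-sample correlations of every near-optimal solution multiply, asymptotically, to the squared population correlation of its support. For a sparse rank-one cross-covariance, identity within-set covariances and randomly labeled variables, we further prove that (iv) a penalized form of SCCA matches the out-of-sample correlation of every estimator when given $1+\epsilon$ times as many samples.

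## 1 Introduction

Canonical Correlation Analysis (CCA) [1] looks for the most correlated linear combinations of two sets of variables. When variables outnumber samples it typically reports a perfect correlation whatever the truth, so applications such as genomics require sparse loadings [2]. Li, Dey, and Xie [3] study the problem with exact sparsity constraints:

$$
v^*:=\max_{x\in\mathbb R^n,\,y\in\mathbb R^m}\left\{x^\top Ay:\ x^\top Bx\le1,\ y^\top Cy\le1,\ \|x\|_0\le s_1,\ \|y\|_0\le s_2\right\}.\tag{SCCA}
$$

Here $B$ and $C$ are the covariance matrices of the two sets, and $A$ is their cross-covariance matrix. Motivated by high-dimension, low-sample-size data, they allow $B$ and $C$ to be singular. They establish NP-hardness and develop mixed-integer formulations. In their experiments, a greedy algorithm matches the reported optimal value on every instance that is solved exactly.

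This leaves three questions about a matrix estimated from few samples. What does $v^*$ measure? How much of it survives on new data? When is an exact solver better than the greedy algorithm?

We answer them for $N$ Gaussian samples. For a support $S=(S_1,S_2)$, let $\rho(S)$ be the largest population correlation attainable with the variables in $S$. Define

$$
\ell_1:=\log\frac{en}{s_1},\qquad \ell_2:=\log\frac{em}{s_2},\qquad \ell(S):=\ell_1|S_1|+\ell_2|S_2|,\qquad H:=\ell_1s_1+\ell_2s_2,
$$

and let $\phi(r):=-\frac12\log(1-r^2)$. Under the assumptions of Section 2, which include $N\asymp H$, we prove

$$
N\phi(v^*)=H+\max_{|T_1|\le s_1,\ |T_2|\le s_2}\big\{N\phi(\rho(T))-\ell(T)\big\}+o_P(N).
$$

Thus each slot of the sparsity budget can be spent either on signal or on fitting noise. On the scale $N\phi$, a slot spent on noise earns exactly $\ell_1$ or $\ell_2$ to first order.

### 1.1 Main contributions

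Results (i) and (iii) hold under Assumptions 1 and 2 below: growing sublinear sparsity, restricted eigenvalue bounds, $N\asymp H$, and a cross-covariance of low effective rank with canonical correlations bounded away from one.

(i) Section 2 proves the formula above. The covariance matrices may be singular, and the population canonical vectors need not be sparse.

(ii) Section 3 shows, under the same assumptions, that the greedy algorithm is asymptotically optimal whenever the maximum in the formula is $o(N)$. For independent sets of variables, Assumption 1 suffices and the ratio $H/N$ is unrestricted.

(iii) Section 4 shows that a near-optimal solution with support $S$ has out-of-sample correlation $\rho(S)^2/v^*+o_P(1)$. It also shows that a penalized form of SCCA does not overfit.

(iv) Section 5 treats a sparse rank-one cross-covariance with identity within-set covariances. It determines the best out-of-sample correlation of any estimator, for every profile of loadings and up to a factor $1+\epsilon$ in the sample size. Penalized SCCA attains it. For equal-magnitude loadings this gives an all-or-nothing threshold.

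### 1.2 Relevant literature

*SCCA.* Gao, Ma, Ren, and Zhou [4] determine the minimax estimation rate. Gao, Ma, and Zhou [5] give efficient estimators and a planted-clique barrier. Laha and Mukherjee [6] study support recovery, and Xu, Wang, and Eldar [7] give sample bounds that adapt to decaying loadings. These works identify orders of magnitude, whereas we identify limits. Exact limits are known for dense CCA through random matrix theory [8, 9, 10].

*Spurious correlation and greedy selection.* Fan, Shao, and Zhou [11] approximate the null distribution of $v^*$ for $m=1$, when $H$ is at most a small power of $N$. The extreme eigenvalues of small principal submatrices of random matrices are analyzed in [12, 13]. Venkataramanan, Sarkar, and Tatikonda [14] show that successive selection from fresh blocks of independent Gaussian columns attains the Gaussian rate-distortion function. Their per-step gain is the one-sided precursor of our Proposition 1. For the largest-average submatrix problem, where the weights are forced to be equal, incremental greedy selection loses a constant factor [15].

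*Connections to and differences with sparse regression and sparse PCA.* All-or-nothing transitions are known for regression with binary coefficients [16] and for sparse tensor PCA [17]. Scarlett and Cevher [18] obtain sharp support-recovery limits for regression through a related optimization over subsets of the signal. Our converse uses the posterior-overlap method familiar from this literature. Our penalty is of the type introduced in [19, 20]. The upper bound applies large deviations over a net, as in [21], after an energy-increment step in the style of Frieze and Kannan [22].

**Notations:** We write $s:=s_1+s_2$, $[n]:=\{1,\dots,n\}$ and $[t]_+:=\max\{t,0\}$. Logarithms are natural. All parameters may depend on $N$, and limits are taken as $N\to\infty$. The symbol $o_P$ denotes smallness in probability. Operations on supports act on each side separately.

## 2 The optimal value of SCCA

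### 2.1 Model and assumptions

Let $(X,Y)\in\mathbb R^n\times\mathbb R^m$ be centered Gaussian, with covariance matrices $B^0,C^0$ and cross-covariance matrix $A^0$. The rows of $[U\ V]$ are $N$ independent copies of $(X,Y)$, and

$$A=U^\top V/N,\qquad B=U^\top U/N,\qquad C=V^\top V/N.$$

The in-sample and out-of-sample correlations of loadings $(x,y)$ are

$$
\hat r(x,y):=\frac{x^\top Ay}{\sqrt{x^\top Bx\cdot y^\top Cy}},\qquad r(x,y):=\frac{x^\top A^0y}{\sqrt{x^\top B^0x\cdot y^\top C^0y}},
$$

with $0/0:=0$. Let $\hat\rho(S)$ and $\rho(S)$ be their maxima over loadings supported in $S$. A support is *feasible* if $|S_1|\le s_1$ and $|S_2|\le s_2$. As in [3, Theorem 1], $v^*$ is the maximum of $\hat\rho(S)$ over feasible supports.

**Assumption 1.**

(i) $s+\log(nm)=o(H)$ and $\log(nm)=o(N)$.

(ii) For some $\kappa\ge1$ with $\log\kappa=o(H/s)$, we have $B^0\preceq\kappa I$ and $C^0\preceq\kappa I$. Moreover, $B^0_{S_1,S_1}\succeq I$ and $C^0_{S_2,S_2}\succeq I$ for every feasible $S$.

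**Assumption 2.**

(i) $H/N$ is bounded away from $0$ and $\infty$.

(ii) The canonical correlations $\lambda_1\ge\lambda_2\ge\cdots$ of $(X,Y)$ satisfy $\lambda_1\le\bar\lambda$ for a constant $\bar\lambda<1$. Also, $\sum_k\lambda_k^2\le d$ for some $d\ge1$ with $\log d=o(H/s)$.

Assumption 1(i) holds if $s_1,s_2\to\infty$, $s_1=o(n)$, $s_2=o(m)$ and $\log(nm)=o(N)$. It also allows regression, where $m=s_2=1$. Assumption 1(ii) is needed only after rescaling the variables, which does not affect SCCA. When $n=m$ and $s_1=s_2$, both $\kappa$ and $d$ may grow like $(n/s)^{o(1)}$.

### 2.2 The limit formula

For real $M>0$, define the penalized population problem

$$
f_M(T):=M\phi(\rho(T))-\ell(T),\qquad G(M):=\max_{T\text{ feasible}}f_M(T).
$$

The empty support shows that $G(M)\ge0$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$N\phi(v^*)=H+G(N)+o_P(N).$$

The lower bound is constructive. Start from a feasible support with both sides nonempty. Repeatedly choose any side whose budget is not exhausted, and add the variable on that side that maximizes $\hat\rho$. We call the final support a *greedy completion* of the initial one.

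**Proposition 1.** *Suppose Assumption 1 holds, with $A^0$ arbitrary. For large $N$, with probability at least $1-4e^{-H}$, every greedy completion $S$ of every feasible $T$ with nonempty sides satisfies*

$$N\phi(\hat\rho(S))\ge N\phi(\hat\rho(T))+H-\ell(T)-o(H).$$

*The error term is deterministic and does not depend on $T$.*

*Proof.* See Appendix A.1. ∎

For the upper bound, we split each support into a core, which carries its population correlation, and a remainder, which behaves like noise.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. There are events $\mathcal E_N$ with $\mathbb P(\mathcal E_N)\to1$ and a deterministic assignment of a core $T\subseteq S$ to each feasible $S$, with $\max_S\{\rho(S)-\rho(T)\}\to0$, such that the following holds. Take any sequence of outcomes in $\mathcal E_N$, feasible supports $S$, and nonzero loadings $x,y$ supported in $S$. Put*

$$\Delta:=\phi(\rho(T))+\frac{\ell(S)-\ell(T)}N-\phi(\hat r(x,y)).$$

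*Then*

(i) *$\liminf\Delta\ge0$; and*

(ii) *along any subsequence on which $\Delta\to0$, we have $\hat r(x,y)\,r(x,y)-\rho(T)^2\to0$.*

*Proof.* See Appendix A.2. ∎

Since the sequence is arbitrary, both conclusions are uniform over supports and loadings.

*Proof of Theorem 1.* Apply Proposition 2(i) to an optimal solution. Since $\ell(S)\le H$,

$$N\phi(v^*)\le f_N(T)+\ell(S)+o_P(N)\le G(N)+H+o_P(N).$$

For the converse, take a maximizer $T$ of $f_N$ and add one variable to each empty side. This costs at most $\ell_1+\ell_2=o(N)$. The law of large numbers, applied to the best population loadings on $T$, gives $\hat\rho(T)\ge\rho(T)-o_P(1)$. By Proposition 1, a greedy completion of $T$ attains $H+G(N)-o_P(N)$. ∎

## 3 Asymptotic optimality of the greedy algorithm

Let $v^G$ be the value of a greedy completion of any single pair of variables. This covers the alternating algorithm of [3, Appendix B]. Since local search only improves its starting point, the lower bounds below also apply to the local search given there.

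**Theorem 2.** *Suppose Assumption 1 holds. Then $\phi(v^G)\ge(1-o(1))H/N$ with probability tending to one. Moreover, $v^G/v^*\to1$ in probability in each of the following cases:*

(i) *Assumption 2 holds and $G(N)=o(N)$;*

(ii) *$H/N\to\infty$, with $A^0$ arbitrary; and*

(iii) *$A^0=0$, with $H/N$ arbitrary. In this case $v^*=(1+o_P(1))\sqrt{1-e^{-2H/N}}$.*

*Proof.* The first claim follows from Proposition 1, because $\ell_1+\ell_2=o(H)$. Together with Theorem 1, it gives (i). In case (ii), $v^G\to1$ and $v^*\le1$.

For (iii), we may pass to subsequences on which $H/N$ converges in $[0,\infty]$. Positive limits are covered by (i) and (ii). If $H/N\to0$, the first claim gives $v^G\ge(1-o(1))\sqrt{2H/N}$. Appendix A.3 proves the matching upper bound on $v^*$. ∎

Under Assumptions 1 and 2, an exact solver can therefore beat the greedy algorithm by a nonvanishing margin only if some support satisfies $N\phi(\rho(T))>\ell(T)$.

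Case (ii) complements [3, Theorem 3], which shows that the sparsity constraints become redundant once they reach the ranks of $B$ and $C$. On Gaussian data, $v^*$ already tends to one when $H\gg N$, even if $s=o(N)$.

## 4 The out-of-sample correlation of SCCA

Let $\bar\rho(M)$ be the largest value of $\rho(T)$ among the maximizers of $f_M$. This quantity controls all near-maximizers as well.

**Lemma 1.** *For every feasible $T$ and all $M,M'>0$,*

$$(M'-M)\big[\phi(\rho(T))-\phi(\bar\rho(M'))\big]\le G(M)-f_M(T).$$

*In particular, $\bar\rho$ is nondecreasing.*

*Proof.* Let $T'$ maximize $f_{M'}$ with $\rho(T')=\bar\rho(M')$. Substitute $f_{M'}=f_M+(M'-M)\phi(\rho(\cdot))$ into $f_{M'}(T)\le f_{M'}(T')$, and use $f_M(T')\le G(M)$. ∎

### 4.1 Near-optimal solutions

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\delta_N\to0$ and fix $\epsilon\in(0,1)$. Uniformly over feasible solutions $(x,y)$ of SCCA with $x^\top Ay\ge v^*-\delta_N$, their supports $S$ satisfy*

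$$v^*\,r(x,y)=\rho(S)^2+o_P(1)$$

*and*

$$\bar\rho((1-\epsilon)N)-o_P(1)\le\rho(S)\le\bar\rho((1+\epsilon)N)+o_P(1).$$

*Proof.* By Theorem 1, $v^*$ is bounded away from $0$ and $1$ with probability tending to one. Hence $\hat r(x,y)=v^*+o_P(1)$ and $N\phi(\hat r(x,y))=H+G(N)+o_P(N)$. With $T$ the core of $S$,

$$N\Delta=[f_N(T)-G(N)]+[\ell(S)-H]+o_P(N).$$

Both brackets are nonpositive. Proposition 2(i) therefore forces $\Delta=o_P(1)$ and $f_N(T)=G(N)-o_P(N)$. Proposition 2(ii) gives the first claim. Lemma 1 with $M=N$ and $M'=(1\pm\epsilon)N$ gives the second. ∎

In words, the population correlation of the selected variables is asymptotically the geometric mean of the in-sample and out-of-sample correlations.

### 4.2 Penalized SCCA

Fix $\epsilon\in(0,1/2)$. Let $S$ solve

$$
\max\big\{(1-\epsilon)N\phi(\hat\rho(S))-\ell(S):\ 1\le|S_1|\le s_1,\ 1\le|S_2|\le s_2\big\},\tag{P}
$$

and let $(x,y)$ attain $\hat\rho(S)$. Problem (P) reduces to $s_1s_2$ instances of SCCA, one for each pair of cardinalities.

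**Theorem 4.** *Under Assumptions 1 and 2, this solution satisfies*

$$r(x,y)=\hat r(x,y)+o_P(1)\qquad\text{and}\qquad r(x,y)\ge\bar\rho((1-2\epsilon)N)-o_P(1).$$

*Proof.* Put $M=(1-\epsilon)N$, and let $T$ be the core of $S$. The optimal value of (P) equals

$$f_M(T)-\epsilon[\ell(S)-\ell(T)]-M\Delta.$$

Evaluating (P) at a maximizer of $f_M$, padded as in the proof of Theorem 1, shows that this value is at least $G(M)-o_P(N)$. Proposition 2(i) then gives

$$\Delta=o_P(1),\qquad\ell(S)-\ell(T)=o_P(N),\qquad f_M(T)=G(M)-o_P(N).$$

The first two relations yield $\hat r=\rho(T)+o_P(1)$. By Proposition 2(ii), $\hat r\,r=\rho(T)^2+o_P(1)$. Since also $|r|\le\rho(S)=\rho(T)+o(1)$, we obtain $r=\rho(T)+o_P(1)$. Lemma 1 with $M'=(1-2\epsilon)N$ completes the proof. ∎

## 5 SCCA with a rank-one cross-covariance matrix

This section considers the model

$$
B^0=I,\quad C^0=I,\quad A^0=\lambda ab^\top,\quad \|a\|_2=\|b\|_2=1,\quad\|a\|_0\le s_1,\quad\|b\|_0\le s_2,\tag{R}
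$$

with $0\le\lambda\le\bar\lambda<1$. The nonzero entries of $a$ and $b$ are arbitrary. We permute the coordinates of $a$ and of $b$ independently and uniformly at random, which leaves $G$ and $\bar\rho$ unchanged. An *estimator* is any function of the data that returns loadings. It may know $\lambda$ and the values of the entries, and it has unlimited computing time.

### 5.1 A matching limit for all estimators

**Theorem 5.** *In model (R), under Assumptions 1(i) and 2(i), every estimator $(x,y)$ satisfies*

$$\mathbb E\,[r(x,y)^2]\le\bar\rho((1+\epsilon)N)^2+o(1)$$

*for each fixed $\epsilon>0$. The expectation is over the permutations and the data.*

*Proof.* See Appendix A.4. ∎

**Corollary 1.** *In this setting, fix $\epsilon\in(0,1/2)$. With $\lceil(1+\epsilon)N/(1-2\epsilon)\rceil$ samples, the solution of (P) has out-of-sample correlation at least the root-mean-square out-of-sample correlation of any estimator with $N$ samples, up to $o_P(1)$.*

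*Proof.* Combine Theorems 4 and 5 with the monotonicity of $\bar\rho$. ∎

Problem (P) achieves this without knowing $\lambda$ or the values of the entries.

### 5.2 Loadings of equal magnitude

**Corollary 2.** *In the setting of Theorem 5, fix $\lambda,\epsilon\in(0,1)$. Let $a$ have $k_1$ nonzero entries of equal magnitude, and let $b$ have $k_2$. Put*

$$H_0:=k_1\ell_1+k_2\ell_2,\qquad N^*:=\frac{2H_0}{\log(1/(1-\lambda^2))}.$$

(i) *If $N\le(1-\epsilon)N^*$, then $1-(v^*)^2=e^{-2H/N}+o_P(1)$ and $v^G/v^*\to1$ in probability. Every estimator has out-of-sample correlation $o_P(1)$.*

(ii) *If $N\ge(1+\epsilon)N^*$, then $1-(v^*)^2=(1-\lambda^2)e^{-2(H-H_0)/N}+o_P(1)$. Every optimal solution has out-of-sample correlation $\lambda^2/v^*+o_P(1)$. This tends to $\lambda$ when $k_1=s_1$ and $k_2=s_2$.*

*Proof.* Let $T$ contain fractions $t_1,t_2$ of the two true supports, so that $\rho(T)^2=\lambda^2t_1t_2$. Since $\phi(r)$ is convex in $r^2$ and $\ell(T)\ge t_1t_2H_0$,

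$$f_M(T)\le t_1t_2\,(M\phi(\lambda)-H_0).$$

Equality holds for the empty support and for the true support. Hence $G(M)=[M\phi(\lambda)-H_0]_+$. Also, $\bar\rho(M)=0$ for $M<N^*$ and $\bar\rho(M)=\lambda$ for $M>N^*$. Apply Theorems 1, 2, 3 and 5. ∎

With correctly specified sparsity, exact SCCA thus succeeds as soon as any method can. Below that threshold, the greedy algorithm solves SCCA asymptotically.

These results are first-order asymptotics for Gaussian data, and convergence may be slow. They do not cover sparsity proportional to the dimension, and the converse is restricted to model (R). We give no efficient algorithm above $N^*$; the reduction in [5] suggests that none exists in part of that range.

## References

1. H. Hotelling. Relations between two sets of variates. *Biometrika* 28, 1936.
2. D. Witten, R. Tibshirani, T. Hastie. A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics* 10, 2009.
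3. Y. Li, S. S. Dey, W. Xie. On sparse canonical correlation analysis. arXiv:2401.00308, 2024.
4. C. Gao, Z. Ma, Z. Ren, H. H. Zhou. Minimax estimation in sparse canonical correlation analysis. *Ann. Statist.* 43, 2015.
5. C. Gao, Z. Ma, H. H. Zhou. Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45, 2017.
6. N. Laha, R. Mukherjee. On support recovery with sparse CCA: information theoretic and computational limits. arXiv:2108.06463.
7. M. Xu, J. Wang, Y. C. Eldar. Beyond the flat-spike: adaptive sparse CCA for decaying and unbalanced signals. arXiv:2604.16435.
8. K. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.
9. Z. Bao, J. Hu, G. Pan, W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47, 2019.
10. A. Bykhovskaya, V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.
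11. J. Fan, Q.-M. Shao, W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46, 2018.
12. T. T. Cai, T. Jiang, X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31, 2021.
13. R. Feng, G. Tian, D. Wei, D. Yao. Principal minors of Gaussian orthogonal ensemble. arXiv:2205.05732.
14. R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory* 60, 2014.
15. D. Gamarnik, Q. Li. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46, 2018.
16. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
17. J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.
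18. J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inf. Theory* 63, 2017.
19. D. Foster, E. George. The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1994.
20. J. Chen, Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 2008.
21. A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
22. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
23. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
25. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

## Appendix A: Proofs

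We regard the variables $X_i,Y_j$ as vectors in $L^2$. Their spans are $\mathcal X$ and $\mathcal Y$. The subspaces $\mathcal X_{S_1},\mathcal Y_{S_2}$ are spanned by the indicated variables, and $P_{S_1}$ is the projection onto $\mathcal X_{S_1}$. Every linear combination of the variables has a *sample vector* in $\mathbb R^N$. Since $B^0\preceq\kappa I$, every linear operator $L$ on $\mathcal X+\mathcal Y$ satisfies

$$\sum_{i\in[n]}\|LX_i\|^2\le\kappa\|L\|_F^2.\tag{1}$$

There are at most $e^H$ feasible supports. Because $\binom np\le(en/p)^p\le e^{p\ell_1+s_1}$ for $1\le p\le s_1$,

$$\text{there are at most }e^{p_1\ell_1+p_2\ell_2+s}\text{ feasible supports of sizes }(p_1,p_2).\tag{2}$$

We also use four standard facts [23, 24, 25].

**(F1)** A $\sqrt\kappa$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $\kappa$. Each tail of $F-\mathbb EF$ beyond $t$ has probability at most $e^{-t^2/(2\kappa)}$.

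**(F2)** For $\epsilon<1/2$, the unit sphere in dimension $k$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$. The norm of a linear or bilinear map is at most $(1-2\epsilon)^{-1}$ times its maximum on such nets.

**(F3)** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**(F4)** Let $\hat\Sigma$ be the second-moment matrix of $N$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has fixed dimension $k$. Define

$$D(\hat\Sigma\|\Sigma):=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-k-\log\det(\Sigma^{-1}\hat\Sigma)\big].$$

Then $\mathbb P(D(\hat\Sigma\|\Sigma)\ge t)\le e^{-Nt+o(N)}$, uniformly over $\Sigma$ and bounded $t\ge0$. This is Cramér's theorem. Uniformity holds because the law of $D$ does not depend on $\Sigma$ and the probability is monotone in $t$.

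### A.1 Proof of Proposition 1

Take $N$ large enough that $\sigma^2:=1-s/H\ge1/2$. Define

$$
b_1:=\Big[\log\frac n{40\kappa H}\Big]_+,\qquad\tau_1:=\big[\sqrt{2b_1}-2\big]_+,\qquad g_1:=\frac N2\log\Big(1+\frac{\sigma^2\tau_1^2}{(\sqrt N+4)^2}\Big).
$$

Define $b_2,\tau_2,g_2$ in the same way with $m$ in place of $n$. Then $0\le g_j\le\tau_j^2/2\le b_j\le\ell_j$.

**Claim 1.** *Fix a feasible $S$ with nonempty sides and $|S_1|<s_1$. With probability at least $1-2e^{-2H}$, adding some variable to $S_1$ increases $N\phi(\hat\rho)$ by at least $g_1$.*

*Proof.* The claim is trivial if $\tau_1=0$, so assume $\tau_1>0$. Then $n\ge40\kappa H$. Outcomes with $\hat\rho(S)=1$ need no argument, since $\phi(1)=\infty$.

For $i\notin S_1$, let $Z_i$ be $(I-P_{S_1})X_i$ normalized to unit variance, and let $z_i$ be its sample vector. By Assumption 1(ii), $\|(I-P_{S_1})X_i\|\ge1$. The covariance matrix of $(Z_i)$ is therefore at most $\kappa I$.

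*The gain from one variable.* Let $\Pi$ project onto the column space of $U_{S_1}$. Choose a unit vector $v$ in the column space of $V_{S_2}$ with $\|(I-\Pi)v\|^2=1-\hat\rho(S)^2$. Let $w$ be $(I-\Pi)v$ normalized to unit length. Both are chosen as functions of $(U_{S_1},V_{S_2})$. Write

$$z_i=\gamma_iw+z_i^\perp,\qquad z_i^\perp\perp w.$$

Adding variable $i$ multiplies the squared distance from $v$ to the column space by $1-\gamma_i^2/\|(I-\Pi)z_i\|^2$. Since $\|(I-\Pi)z_i\|^2\le\gamma_i^2+\|z_i^\perp\|^2$, the increase of $N\phi(\hat\rho)$ is at least

$$\frac N2\log\Big(1+\frac{\gamma_i^2}{\|z_i^\perp\|^2}\Big).\tag{3}$$

*Many variables are usable.* The function $F=\big(\sum_i[\|z_i\|-\sqrt N]_+^2\big)^{1/2}$ is the distance to a product of balls. It is thus $\sqrt\kappa$-Lipschitz in the underlying standard Gaussians. Also $\mathbb EF^2\le n$, because $\mathbb E\|z_i\|\le\sqrt N$ and $\operatorname{Var}\|z_i\|\le1$. By (F1), $F\le2\sqrt n$ except with probability $e^{-2H}$. In that case, at most $n/4$ indices have $\|z_i\|>\sqrt N+4$.

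Let $\Gamma\preceq\kappa I$ be the conditional covariance matrix of $(Z_i)$ given $(X_{S_1},Y_{S_2})$. Apply (1) to the projection onto $(\mathcal X_{S_1}+\mathcal Y_{S_2})\ominus\mathcal X_{S_1}$, a space of dimension at most $s$. This gives $\sum_i(1-\Gamma_{ii})\le\kappa s$, so at most $\kappa H$ indices have $\Gamma_{ii}<\sigma^2$. Hence, except with probability $e^{-2H}$, the set

$$\mathcal I:=\{i\notin S_1:\ \Gamma_{ii}\ge\sigma^2,\ \|z_i^\perp\|\le\sqrt N+4\}$$

has at least $3n/4-H-\kappa H\ge n/2$ elements.

*Some usable variable has a large gain.* Given $(U_{S_1},V_{S_2})$, the vector $(\gamma_i)$ is Gaussian with some mean and covariance $\Gamma$. It is conditionally independent of $(z_i^\perp)$. Condition on the latter as well, and suppose $|\mathcal I|\ge n/2$.

The function $F'=\big(\sum_{i\in\mathcal I}[|\gamma_i|-\sigma\tau_1]_+^2\big)^{1/2}$ is $\sqrt\kappa$-Lipschitz. For $i\in\mathcal I$, the variable $|\gamma_i|/\sigma$ stochastically dominates $|Z|$, where $Z$ is standard normal. Since $\mathbb P(|Z|\ge\tau_1+1)\ge\frac12e^{-(\tau_1+2)^2/2}$,

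$$\mathbb EF'^2\ge\sigma^2\cdot\frac n2\cdot\frac12e^{-b_1}\ge5\kappa H.$$

By (F1), $(\mathbb EF')^2\ge4\kappa H$, and thus $\mathbb P(F'=0)\le e^{-2H}$. If $F'>0$, some $i\in\mathcal I$ has $|\gamma_i|>\sigma\tau_1$, and (3) is at least $g_1$. ◇

By symmetry and a union bound, Claim 1 holds for both sides of all supports simultaneously, with probability at least $1-4e^{-H}$. Every greedy completion of $T$ then gains at least

$$\sum_j(s_j-|T_j|)\,g_j\ge H-\ell(T)-(H-s_1g_1-s_2g_2),$$

where we used $g_j\le\ell_j$.

It remains to show that $s_1g_1+s_2g_2=(1-o(1))H$. Since $\ell_j=o(N)$, we have $g_j=(1-o(1))\tau_j^2/2$. Moreover,

$$\tau_j^2/2\ge b_j-2\sqrt{2b_j}\ge\ell_j-\log(40e\kappa H/s_j)-2\sqrt{2\ell_j}.$$

Jensen's inequality and Assumption 1 give

$$\sum_js_j\tau_j^2/2\ge H-s\log(80e\kappa H/s)-2\sqrt{2sH}=(1-o(1))H.\qquad∎$$

### A.2 Proof of Proposition 2

The proof has four parts. Fix $\epsilon\in(0,1/4)$ for now.

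**Part (i): a small family of cores.** Let $R:\mathcal X\to\mathcal Y$ be orthogonal projection. Its singular values are the canonical correlations, so $\|R\|_F^2\le d$. Put $q:=\lceil2\kappa d/\epsilon^2\rceil$.

**Claim 2.** *One can assign to each $S_1$ with $|S_1|\le s_1$ a subset $T_1\subseteq S_1$ such that $\|RZ\|\le\epsilon$ for all unit vectors $Z\in\mathcal X_{S_1}\ominus\mathcal X_{T_1}$. At most $(eq^2)^{s_1}$ distinct sets $T_1$ occur.*

*Proof.* For a set $T_1$, define

$$w_i:=\|R(I-P_{T_1})X_i\|^2,\qquad\mathcal L(T_1):=\{i\in[n]:w_i>\epsilon^2/(2s_1)\}.$$

By (1), $\sum_iw_i\le\kappa d$. Thus $|\mathcal L(T_1)|\le qs_1$. This list is disjoint from $T_1$ and depends only on $T_1$.

Start with $T_1=\emptyset$. While $\sum_{i\in S_1}w_i>\epsilon^2$, replace $T_1$ by $T_1':=T_1\cup(S_1\cap\mathcal L(T_1))$. In each round, the added indices have total weight greater than $\epsilon^2/2$. They satisfy $(P_{T_1'}-P_{T_1})X_i=(I-P_{T_1})X_i$, so (1) gives

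$$\|R(P_{T_1'}-P_{T_1})\|_F^2>\epsilon^2/(2\kappa).$$

The projections $P_{T_1'}-P_{T_1}$ from different rounds have orthogonal ranges. These quantities therefore sum to at most $d$, and there are at most $q$ rounds.

Record each added index by its round and its position in that round's list. The record determines the final $T_1$, and it is a subset of $[q]\times[qs_1]$ of size at most $s_1$. There are at most $(eq^2)^{s_1}$ such subsets.

Finally, write a unit vector $Z\in\mathcal X_{S_1}\ominus\mathcal X_{T_1}$ as $\sum_{i\in S_1}x_iX_i$. Assumption 1(ii) gives $\|x\|_2\le1$. Since $Z=(I-P_{T_1})Z$, the Cauchy–Schwarz inequality gives $\|RZ\|\le(\sum_{i\in S_1}w_i)^{1/2}\le\epsilon$. ◇

Define $T_2$ symmetrically. The number of cores $T=(T_1,T_2)$ is at most $(eq^2)^s=e^{o(N)}$. Splitting unit vectors along the core and its orthogonal complement gives $\rho(S)\le\rho(T)+2\epsilon$.

**Part (ii): reduction to four variables.** For a feasible $S$ with core $T$, consider the spaces

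$$\mathcal X_{T_1},\qquad\mathcal X_{S_1}\ominus\mathcal X_{T_1},\qquad\mathcal Y_{T_2},\qquad\mathcal Y_{S_2}\ominus\mathcal Y_{T_2}.$$

Introduce four auxiliary independent standard Gaussian variables, sampled along with the data. Replace any zero space by the line spanned by the corresponding auxiliary variable.

A *frame* $(\xi_1,\xi_2,\eta_1,\eta_2)$ consists of one unit vector from each space. Let $\Sigma$ and $\hat\Sigma$ be its population and sample covariance matrices. The two diagonal $2\times2$ blocks of $\Sigma$ are identities, and its eigenvalues lie in $[1-\bar\lambda,2]$. The entry $\langle\xi_1,\eta_1\rangle$ has magnitude at most $\rho(T)$. By Claim 2, the other three cross entries have magnitude at most $\epsilon$.

Take an $\epsilon$-net in each space, with the nets of the two core spaces depending only on $T$. Consider the supports for which $S\setminus T$ has given sizes $(p_1,p_2)$. By (2) and (F2), together they have at most $e^{p_1\ell_1+p_2\ell_2+o(N)}$ net frames. There are only $e^{o(N)}$ choices of $(p_1,p_2)$, and only $e^{o(N)}$ net pairs $(\xi_1,\eta_1)$.

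By (F4) and a union bound, with probability tending to one all net frames satisfy

$$
D(\hat\Sigma\|\Sigma)\le\frac{\ell(S)-\ell(T)}N+\epsilon,\qquad D(\hat\Sigma_{\rm core}\|\Sigma_{\rm core})\le\epsilon.\tag{4}
$$

Here "core" denotes the submatrix indexed by $(\xi_1,\eta_1)$.

Since $H/N$ is bounded, (4) confines these matrices $\hat\Sigma$ to a fixed compact set of positive definite matrices. By (F2), the map taking a variable to its sample vector has norm $O(\sqrt N)$ on each of the four spaces. Consequently, the matrices $\Sigma,\hat\Sigma$ of an arbitrary frame are within $O(\epsilon)$ of those of a nearest net frame. The implied constants do not depend on $\epsilon$.

Now let $\epsilon=\epsilon_N\to0$ slowly enough that (4) still holds with probability tending to one. Call this event $\mathcal E_N$.

**Part (iii): a matrix inequality.** Use subscripts $XX$, $XY$, $YY$ for the $2\times2$ blocks of a $4\times4$ matrix.

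**Claim 3.** *Let $\Sigma_*$ equal the identity except for its symmetric $(\xi_1,\eta_1)$ entries, which equal $r_0\in(-1,1)$. Let $\Lambda\succ0$ have the same core submatrix as $\Sigma_*$. For unit vectors $\alpha,\beta\in\mathbb R^2$, put*

$$\hat r_0:=\frac{\alpha^\top\Lambda_{XY}\beta}{\sqrt{\alpha^\top\Lambda_{XX}\alpha\cdot\beta^\top\Lambda_{YY}\beta}}.$$

*Then $\phi(\hat r_0)\le\phi(r_0)+D(\Lambda\|\Sigma_*)$. If equality holds, then $r_0=\hat r_0\alpha_1\beta_1$.*

*Proof.* Let $\mu_1\ge\mu_2\ge0$ be the canonical correlations of $\Lambda$. We have $\operatorname{tr}(\Sigma_*^{-1}\Lambda)=\operatorname{tr}\Lambda$ and $\log\det\Sigma_*=-2\phi(r_0)$. Also,

$$\log\det\Lambda=\log\det\Lambda_{XX}+\log\det\Lambda_{YY}-2\phi(\mu_1)-2\phi(\mu_2).$$

Therefore

$$\phi(r_0)+D(\Lambda\|\Sigma_*)=\phi(\mu_1)+\phi(\mu_2)+D(\Lambda_{XX}\|I)+D(\Lambda_{YY}\|I).$$

All terms on the right are nonnegative and $|\hat r_0|\le\mu_1$, which proves the inequality.

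Equality forces $\Lambda_{XX}=\Lambda_{YY}=I$, $\mu_2=0$ and $|\hat r_0|=\mu_1$. Then $\Lambda_{XY}=\hat r_0\alpha\beta^\top$, and the $(1,1)$ entry of this matrix is $r_0$. ◇

**Part (iv): passing to the limit.** Consider a sequence as in the proposition. After normalizing to unit variance, write

$$x^\top X=\alpha_1\xi_1+\alpha_2\xi_2,\qquad y^\top Y=\beta_1\eta_1+\beta_2\eta_2$$

for a frame and unit vectors $\alpha,\beta$. By Part (ii), every subsequence has a further subsequence on which $\alpha,\beta$ converge and

$$\Sigma\to\Sigma_*,\qquad\hat\Sigma\to\Lambda\succ0,\qquad\rho(T)\to\rho_0,\qquad\frac{\ell(S)-\ell(T)}N\to t.$$

These limits satisfy the hypotheses of Claim 3, together with $|r_0|\le\rho_0$ and $D(\Lambda\|\Sigma_*)\le t$. Along this subsequence, $\Delta$ converges to

$$
\big[\phi(\rho_0)-\phi(r_0)\big]+\big[t-D(\Lambda\|\Sigma_*)\big]+\big[\phi(r_0)+D(\Lambda\|\Sigma_*)-\phi(\hat r_0)\big].
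$$

Each bracket is nonnegative, which proves conclusion (i).

If the limit is zero, then $|r_0|=\rho_0$ and Claim 3 holds with equality. Since $r(x,y)\to\alpha_1\beta_1r_0$, we obtain

$$\hat r(x,y)\,r(x,y)\to\hat r_0\alpha_1\beta_1r_0=r_0^2=\rho_0^2.$$

This proves conclusion (ii). ∎

### A.3 The remaining case of Theorem 2

Suppose $A^0=0$ and $H/N\to0$. Fix $\epsilon\in(0,1/4)$ and put $t=(1+\epsilon)\sqrt{2H/N}$.

Unit vectors of $\mathcal X$ and $\mathcal Y$ have independent standard Gaussian sample vectors $g,g'$. Since $\mathbb Ee^{t\langle g,g'\rangle}=e^{N\phi(t)}$,

$$\mathbb P(\langle g,g'\rangle\ge Nt)\le e^{-Nt^2+N\phi(t)}=e^{-(1+\epsilon)^2(1-o(1))H}.$$

Take a union bound over the at most $e^H(3/\epsilon)^s=e^{(1+o(1))H}$ net pairs of all feasible supports. By (F2), with probability tending to one, all feasible loadings of unit population variance satisfy $x^\top Ay\le t/(1-2\epsilon)$.

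By (F3) with deviation $2\sqrt H$ and another union bound, all their sample variances are $1+o(1)$. Letting $\epsilon\to0$ gives $v^*\le(1+o_P(1))\sqrt{2H/N}$. ∎

### A.4 Proof of Theorem 5

Let $\theta$ denote the pair of permutations, and let $\pi$ be its uniform law. Write $A_\theta$, $K_\theta$ and $\rho_\theta$ for the corresponding cross-covariance matrix, true support and population correlation function. Let $Q$ be the law of the data when $A^0=0$. Let $L_\theta$ be the likelihood ratio of model $\theta$ with respect to $Q$, and put $Z:=\int L_{\theta'}\,d\pi(\theta')$.

For unit vectors $\alpha,\beta$ and $0\le t\le\bar\lambda$, the model with cross-covariance $t\alpha\beta^\top$ has log-likelihood ratio

$$
N\left[\phi(t)+\frac{2t\,\alpha^\top A\beta-t^2(\alpha^\top B\alpha+\beta^\top C\beta)}{2(1-t^2)}\right].\tag{5}
$$

When both sample variances equal one, the bracket is $\phi(t)+\phi'(t)(\alpha^\top A\beta-t)$. This is a tangent line of the convex function $\phi$.

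**Part (i): $\log Z\ge G(N)-o_P(N)$.** Fix $\delta\in(0,1/4)$. Let $T$ maximize $f_N$ in the unpermuted model, and put $t=\rho(T)$.

Suppose first that $t>0$. Let $\Omega$ consist of the pairs $(\alpha,\beta)$ from $\delta$-nets of the unit spheres of all coordinate subspaces of dimensions $|T_1|$ and $|T_2|$. By (2) and (F2), $|\Omega|\le e^{\ell(T)+o(N)}$. Let $\bar Q$ be the uniform mixture over $\Omega$ of the models with cross-covariance $t\alpha\beta^\top$.

Some pair in $\Omega$, depending only on $\theta$, has $\alpha^\top A_\theta\beta\ge t-2\delta$. Applying (5) and the law of large numbers to this pair gives

$$\log\frac{d\bar Q}{dQ}\ge G(N)-2\delta\phi'(\bar\lambda)N-o_P(N).$$

If $t=0$, then $G(N)=0$, and the same bound holds with $\bar Q=Q$.

Let $P$ be the marginal law of the data, so that $Z=dP/dQ$. The event $\{dP/d\bar Q\le e^{-\delta N}\}$ has $P$-probability at most $e^{-\delta N}$. Multiplying the two density ratios and letting $\delta\to0$ proves the claim.

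**Part (ii): the posterior overlap is small.** For another parameter $\theta'$, put $O:=K_\theta\cap K_{\theta'}$. Condition on $\theta$ and on the data columns in $K_\theta$. The remaining columns are independent standard Gaussians. Hence the conditional expectation of $L_{\theta'}$ is the likelihood ratio of the marginal of model $\theta'$ on $O$.

That marginal has the form (5), with $t=\rho_{\theta'}(O)$ and $\alpha,\beta$ supported in $O$. If a side of $O$ is empty, the ratio is one.

Since $s=o(N)$, (F3) shows that the sample covariance matrix on $K_\theta$ is within $o_P(1)$ of its expectation in operator norm. Also, $\alpha^\top A_\theta\beta\le\rho_\theta(O)$. The tangent-line inequality therefore bounds the conditional expectation of $L_{\theta'}$ by

$$\exp\{N\phi(\rho_\theta(O))+o_P(N)\},$$

uniformly in $\theta'$.

For a fixed $T\subseteq K_\theta$,

$$\pi(O=T)\le(s_1/n)^{|T_1|}(s_2/m)^{|T_2|}\le e^{s-\ell(T)}.$$

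Fix $\gamma\in(0,1)$ and put $\rho_+:=\bar\rho((1+\epsilon)N)+\gamma$. Call $\theta'$ *bad* if $\rho_\theta(O)>\rho_+$. By Lemma 1 and the convexity of $\phi$, every bad $\theta'$ satisfies

$$f_N(O)\le G(N)-\epsilon N\phi(\gamma),$$

where $f_N$ is computed in model $\theta$. There are at most $2^s$ possible overlaps. Summing over them and applying Markov's inequality gives

$$\int_{\rm bad}L_{\theta'}\,d\pi(\theta')\le\exp\{G(N)-\epsilon N\phi(\gamma)+o_P(N)\}.$$

By Part (i), the posterior probability of the bad parameters tends to zero in probability.

**Part (iii): bounding an arbitrary estimator.** Draw $\theta'$ from the posterior, conditionally independently of $\theta$ given the data. The pair $(\theta,\theta')$ is exchangeable. By Part (ii), both $\rho_\theta(O)$ and $\rho_{\theta'}(O)$ are at most $\rho_+$ with probability tending to one.

The matrices $A_\theta$ and $A_{\theta'}$ have rank at most one, so their submatrices on $O$ have Frobenius norms $\rho_\theta(O)$ and $\rho_{\theta'}(O)$. Consequently,

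$$|\langle A_\theta,A_{\theta'}\rangle|\le\rho_\theta(O)\,\rho_{\theta'}(O).$$

Normalize the estimated loadings to unit length, so that $r(x,y)=\langle xy^\top,A_\theta\rangle$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\,[r(x,y)^2]\le\mathbb E\,\big\|\mathbb E[A_\theta\otimes A_\theta\mid U,V]\big\|_F\le\big(\mathbb E\,\langle A_\theta,A_{\theta'}\rangle^2\big)^{1/2}\le\rho_+^2+o(1).
$$

Letting $\gamma\to0$ completes the proof. ∎
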